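# Counting the Spurious Equilibria of Barrier-Based Aerial Force Exertion via Random Joint Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article counts the spurious equilibria of the distance-alignment Control Barrier Function (CBF) controller of Chaikalis et al., in the kinematic model of an aerial manipulator. The arm has $m$ revolute joints and no two consecutive axes are parallel. Each joint range has a given width $2\pi\rho_j$ and an independent, uniformly random position. For zero alignment tolerance and all but finitely many wall inclinations, the mean number of spurious equilibria is $2\prod_j(1+2\rho_j)$, whatever the arm geometry. Equilibria with the tool pointing straight away from the wall are excluded. The mean number of asymptotically stable ones is exactly a weighted sum of the probabilities that locking some joints makes alignment impossible. If the twists stay away from $0$ and $\pi$ and the widths are bounded above and below, the logarithm of this mean is asymptotic to $3(L^2\sum_j\rho_j/4)^{1/3}$. Here $L$ is an angle set by the wall and the tolerance. For uniformly random axes, and widths drawn uniformly from a compact subinterval of $(0,2\pi)$, the count itself obeys this law in probability, with the same constant.

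## I. Introduction

An aerial manipulator that presses on a wall must align its tool before touching it. The controller of Chaikalis, Gonçalves, Evangeliou, Tzes and Khorrami [1] does this without a planner, through a barrier that allows the tool to approach only as its alignment improves.

The vehicle may, however, stop before the desired force is reached. These spurious equilibria are described in [1] by coplanarity conditions and by sign conditions at the saturated joints. The description does not say how many there are, or what happens to their number when joints are added.

Two effects compete. Each new joint offers another direction in which to improve the alignment, and also brings two new stops. The box of joint angles has $3^m$ faces, and any of them may hold an equilibrium.

This work counts the equilibria by averaging over the positions of the joint ranges. The averages are computed exactly for any arm with nonparallel consecutive axes. For uniformly nondegenerate twists and widths, the mean number of stable equilibria grows like the exponential of a cube root of $m$. A second-moment analysis then shows, for a model of random arms, that this growth is typical and is not caused by rare designs.

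## II. Related Work and Contribution

Stable undesired equilibria of CBF quadratic programs were exhibited in [2], and their locations were studied in [3]. For planar safety filters, [4] relates the numbers of saddles and of stable equilibria. These results do not give the growth of the count with the size of a mechanism.

The closest geometric results concern joints without limits. Borcea and Streinu [5] count the flat critical configurations of panel-and-hinge chains, diagonalize the Hessian, and characterize extrema by the order in which the hinges meet a line. Kapovich and Millson [6] compute the corresponding signatures for spherical linkages. Lemma 2 below is a version of these facts and is not claimed as new. Lemma 1 is a short consequence of the analysis in [1].

The role of joint limits has been measured in inverse kinematics. In the synthetic five-joint trajectories of [7], 97% of the frames at which local tracking fails have a joint at a limit. No earlier formula for the number of such stalls is known to the author.

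Several tools are borrowed. Averaging over translations comes from integral geometry [8], and counting critical points face by face is standard for random fields [9]. The maps in Section VI-C are piecewise isometries, akin to the cutting and shuffling of a hemisphere in [10]. The second-moment argument follows the idea, used for directed polymers [11], of showing that two paths seldom meet.

This work makes three contributions:

- Exact formulas for the mean numbers of spurious equilibria and of stable ones, for a fixed arm with randomly placed joint ranges (Propositions 1 and 2).
- A cube-root law for the mean number of stable equilibria. For uniformly nondegenerate arms, its constant does not depend on the twists (Proposition 3).
- The same law in probability, for arms with uniformly random axes and random widths (Proposition 4).

Sections III and IV fix the notation and the problem. Section V describes the equilibria and Section VI counts them. Examples follow in Section VII, and Section VIII concludes. Appendix A proves the Propositions and Appendix B proves the Lemmas.

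## III. Mathematical Notation

The angle between unit vectors is $\angle(u,v)\in[0,\pi]$. The rotation by $\theta$ about $u$ is $R_u(\theta)$, and $R_x,R_z$ are rotations about the basis vectors $e_x,e_z$. Expectation is $\mathrm E$.

The Haar probability measure on $SO(3)$ is $\eta$. Densities and norms $\|\cdot\|_p$ on this group refer to $\eta$. For a measure $\mu$, its mass is $|\mu|$, the integral of $w$ is $\langle\mu,w\rangle$, and its image under a Markov kernel $Q$ is $\mu Q$. The letters $c,C$ denote positive constants that may change from line to line.

## IV. Problem Statement & Assumptions

The kinematic model $\dot q=u$ of [1] is used, in the frame of a wall with outward normal $e_z$. The configuration $q$ consists of the vehicle position $(x,y,z)$ and the *posture* $(\psi,\theta_1,\dots,\theta_m)$, with $m\ge1$. The yaw $\psi$ is an unrestricted angle modulo $2\pi$, and the revolute joints satisfy $\underline\theta_j\le\theta_j\le\overline\theta_j$. The tool position $(X,Y,Z)$ equals $(x,y,z)$ plus a smooth function of the posture.

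Let $n_0$ be the constant yaw axis, $n_1,\dots,n_m$ the joint axes, and $n_{m+1}$ the tool direction. The desired direction is $d=-e_z$, and the *misalignment* is $\delta=\angle(n_{m+1},d)$. Set
$$r_O=1-\cos\delta,\qquad A=V_A^{XY}(X,Y)+\kappa_A^O(r_O),\qquad B=Z-Z_d^*-\kappa_A(A).$$
With weights $\epsilon_i>0$, the controller is
$$u_H(q)=\arg\min_u\ (\nabla Z^\top u+\kappa_F)^2+\sum_{i\ne3}\epsilon_iu_i^2\quad\text{such that}\quad\nabla B^\top u\ge-\kappa_B(B).\tag{1}$$
The minimization is also subject to constant velocity bounds that contain $0$ in their interior, and to $K_L(\underline\theta_j-\theta_j)\le\dot\theta_j\le K_L(\overline\theta_j-\theta_j)$, with $K_L>0$. The closed safe set $\mathbb P$ is defined by $B\ge0$ and the joint limits.

**Assumption 1.** The wall inclination $\beta=\angle(n_0,d)$ and the twists $\alpha_j=\angle(n_j,n_{j+1})$, $j=0,\dots,m$, lie in $(0,\pi)$. □

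**Assumption 2.**

- $V_A^{XY}\ge0$ is $C^1$, and both it and its gradient vanish exactly at the origin.
- $\kappa_A,\kappa_A^O$ are $C^1$, vanish at $0$ and have positive derivatives. The function $\kappa_B$ is continuous and has the sign of its argument.
- The force feedback $\kappa_F$ is a continuous function of $Z$ with the sign of $Z-Z_d$, where $Z_d$ is the insertion that gives the desired force.
- $Z_d-Z_d^*=\kappa_A(\kappa_A^O(1-\cos\delta_0))$ for a *tolerance* $\delta_0\ge0$ such that
$$L\triangleq\max(\beta,\pi-\beta)-\delta_0>0.\qquad\square$$

**Assumption 3.** The widths $\Delta_j=\overline\theta_j-\underline\theta_j=2\pi\rho_j>0$ are given. The lower limits are independent and uniform modulo $2\pi$. □

**Definition 1.** A *spurious equilibrium* is a point of $\mathbb P$ with $u_H=0$ and $Z>Z_d$. It is a *trap* if it is asymptotically stable relative to $\mathbb P$. Let $M$ be the number of spurious equilibria with $\delta<\pi$, and $N$ the number of traps. □

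Equilibria with $\delta=\pi$ are left out of $M$ because they may form a continuum. The problem is to determine $M$ and $N$.

## V. Structure of the Equilibria

### A. Reduction to the posture

A posture is *stationary* if it satisfies the Karush-Kuhn-Tucker (KKT) conditions for minimizing $r_O$ within the joint limits.

**Lemma 1.** Spurious equilibria correspond bijectively to stationary postures with $\delta>\delta_0$. The posture of a trap is a local minimizer of $r_O$. Conversely, such a posture gives a trap if it is a strict local minimizer and is isolated among stationary postures. □

At $\delta=\pi$, a small yaw motion reduces $r_O$. Hence these equilibria are never traps.

### B. Locked arms

**Definition 2.** For $J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,m\}$, the *locked arm* is obtained by fixing the joints outside $J$ and removing the limits of those in $J$. Its least misalignment is $\delta_J$. Put $j_0=0$ and $j_{k+1}=m+1$.

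- The *effective twists* are $\gamma_i=\angle(n_{j_i},n_{j_{i+1}})$, $i=0,\dots,k$. Write $\bar\gamma_i=\min(\gamma_i,\pi-\gamma_i)$.
- A posture is *flat* if $n_{j_0},\dots,n_{j_{k+1}}$ lie in the plane $\Pi$ spanned by $d$ and $n_0$.
- For signs $\sigma_0,\dots,\sigma_k$, and $\sigma_{k+1}=-1$, set
$$\ell(\sigma)=\angle(d,\sigma_0n_0)+\sum_{i=0}^k\angle(\sigma_in_{j_i},\sigma_{i+1}n_{j_{i+1}}).$$
- A posture is *stretched* if, for some such signs, $d,\sigma_0n_{j_0},\dots,\sigma_{k+1}n_{j_{k+1}}$ are distinct and lie in this order on a great-circle arc shorter than $\pi$. □

Each $\gamma_i$ depends only on the locked angles between $j_i$ and $j_{i+1}$. Thus $\ell(\sigma)$ does not depend on the unlocked angles, and independent locked angles give independent effective twists.

**Lemma 2.** Suppose that all $\gamma_i$ lie in $(0,\pi)$.

(a) The locked arm has $2^{k+1}$ flat postures. Those with $0<\delta<\pi$ are exactly the critical points of $r_O$ in that range, and they are nondegenerate.

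(b) Such a point has a positive definite Hessian if and only if it is stretched.

(c) At most one $\sigma$ has $\ell(\sigma)<\pi$, and $\delta_J=\max(0,\pi-\min_\sigma\ell(\sigma))$. If $\delta_J>0$, there is exactly one stretched posture, and its misalignment is $\delta_J$. Otherwise there is none. □

**Lemma 3.** For each $J$ and almost all locked angles, the effective twists lie in $(0,\pi)$, and $\partial r_O/\partial\theta_j\ne0$ for all $j\notin J$ at every flat posture with $0<\delta<\pi$. If some joint is locked, then almost surely every flat posture has $0<\delta<\pi$. □

## VI. Counting Analysis

Assumptions 1 and 2 hold throughout. Assumption 3 holds in Subsections A and B.

### A. Exact means

**Proposition 1.** Let $\delta_0=0$, and let $c_\beta$ be the number of sign choices for which $\beta\pm\alpha_0\pm\dots\pm\alpha_m\in\pi\mathbb Z$. Then
$$\mathrm EM=2\prod_{j=1}^m(1+2\rho_j)-c_\beta\prod_{j=1}^m\rho_j.\qquad\square$$

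For a given arm, $c_\beta=0$ except at finitely many inclinations. The mean is then independent of the twists, the link lengths and the gains.

**Proposition 2.** With the locked angles independent and uniform,
$$\mathrm EN=\sum_{J\subseteq\{1,\dots,m\}}\Big(\prod_{j\in J}\rho_j\Big)\Pr(\delta_J>\delta_0).\qquad\square\tag{2}$$

The traps of the working arm therefore measure its vulnerability to locked joints. When $\delta_0=0$, the term $J=\emptyset$ equals $1$. In that case every arm has, on average, exactly one trap with all joints at their stops, however wide its ranges are.

### B. Growth of the mean

**Lemma 4.** Suppose that all twists lie in $[\alpha_*,\pi-\alpha_*]$, with $\alpha_*>0$, and that the locked angles are independent and uniform. Then $\Pr(\bar\gamma_i\le u)\le Cu$. For every $\varepsilon>0$ there is $i_0$ such that, if $j_{i+1}-j_i\ge i_0$, the density of $\gamma_i$ lies between $\frac{1-\varepsilon}2\sin u$ and $\frac{1+\varepsilon}2\sin u$. The constants depend only on $\alpha_*$ and $\varepsilon$. □

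**Proposition 3.** Fix $\beta$ and $\delta_0$. Consider any sequence of arms whose twists lie in a fixed compact subset of $(0,\pi)$ and whose widths lie in a fixed compact subset of $(0,\infty)$. With $S=\sum_j\rho_j$, as $m\to\infty$,
$$\log\mathrm EN=(3+o(1))\left(\frac{L^2S}{4}\right)^{1/3}.\qquad\square$$

In particular, for every such sequence some placement of the ranges produces more traps than any power of $m$.

### C. Typical arms

A large mean could be caused by rare placements. This is excluded for the following model.

**Assumption 4.** In the posture with $\psi=0$ and all joints at mid-range, the joint axes and the tool direction are independent uniform unit vectors $\omega_1,\dots,\omega_{m+1}$. Independently of these, the widths are independent and uniform on $[\Delta_-,\Delta_+]$, with $0<\Delta_-<\Delta_+<2\pi$. Write $\bar\rho=\mathrm E\Delta_j/2\pi$. □

**Proposition 4.** Under Assumption 4, with $\beta,\delta_0,\Delta_\pm$ fixed,
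$$\frac{\log N}{m^{1/3}}\longrightarrow3\left(\frac{L^2\bar\rho}{4}\right)^{1/3}\quad\text{in probability as }m\to\infty.\qquad\square$$

The result holds for every tolerance below $\pi/2$, so it does not rest on traps that are nearly aligned. Its proof builds traps one joint at a time, using the following objects.

**Definition 3.** An element $g\in SO(3)$ is called a *ray*, with apex $ge_x$. It *meets* $\omega$ at distance $\ell\in(0,1)$ if $gR_z(\ell)e_x=\omega$. Let
$$\Psi_j(g)=R_{\omega_j}\big(-\operatorname{sgn}(\omega_j^\top ge_z)\,\Delta_j/2\big)\,g.$$
Choose $\sigma_0$ so that $\angle(d,\sigma_0n_0)=\min(\beta,\pi-\beta)$. Let $G$ be the ray with apex $\sigma_0n_0$ and with $Ge_z$ along $d\times\sigma_0n_0$. A *chain* starts at any $g_0=GR_x(\vartheta)$ and takes one of two steps at each joint $j$:

- a *stop step* $g_j=\Psi_j(g_{j-1})$, allowed when the sign is nonzero;
- a *free step* $g_j=g_{j-1}R_z(\ell)R_x(\vartheta)$, with any $|\vartheta|<\Delta_j/2$, allowed when $g_{j-1}$ meets $\omega_j$ or $-\omega_j$ at distance $\ell$.

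It is *complete* if $g_m$ meets $-\omega_{m+1}$. Its *length* is the sum of all its distances. □

**Lemma 5.** Almost surely, $N$ is at least the number of complete chains of length less than $L$. □

Almost surely, the endpoints $g_t$ of the chains form finitely many *arcs* $\{gR_x(\vartheta):\vartheta\in\mathbb I\}$, where $\mathbb I$ is an interval. Each arc carries the measure $d\vartheta$. A stop step cuts an arc into finitely many arcs, and each meeting creates a new arc.

**Definition 4.** Assign to each step a function $f:(0,1)\to[0,1]$. The *weight* of a chain is the product of the factors $f(\ell)$ over its distances. For a family of arcs determined by the first $t$ joints, let $\Lambda_t$ be the weighted sum of their measures. Define:

- $a_t=\mathrm E|\Lambda_t|$;
- $\mu_t$, the expected image of $\Lambda_t\otimes\Lambda_t$ under $(g,g')\mapsto g^{-1}g'$;
- $D_t$, the expected sum, over ordered pairs of arcs including equal ones, of the product of their weights and the length of their common part. Here $g$ and $gR_z(\pi)$ are identified.

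Let $\nu$ be arc length on the two circles that form $\mathbb O=\{h:he_x=\pm e_x\}$. Put $I_f=\int_0^1f(\ell)\sin\ell\,d\ell$ and
$$w_f(h)=\frac{f(\ell)f(\ell')\sin\ell\sin\ell'}{4\pi|\sin\chi|}\quad\text{if }h=R_z(\ell)R_x(\chi)R_z(-\ell'),$$
with $\ell,\ell'\in(0,1)$ and $\sin\chi\ne0$. Set $w_f=0$ elsewhere, and $\hat w_f(h)=2w_f(h)+2w_f(hR_z(\pi))$. □

**Lemma 6.** (a) The function $w_f$ vanishes on $\mathbb O$, and $\langle\eta,w_f\rangle=(I_f/4\pi)^2$. For $1\le p<2$,
$$\|w_f\|_p\le C_p\Big(\int_0^1(f(\ell)\sin\ell)^p\,d\ell\Big)^{2/p}.$$

(b) Continue the family through joint $t+1$ with the function $f$. Let $U$ be the total weight of the new arcs, $b_t=\mathrm EU^2$ and $\lambda=\bar\rho I_f$. The mean of $U$ given the first $t$ joints is $|\Lambda_t|I_f/2\pi$, so $a_{t+1}=(1+\lambda)a_t$. Stop steps preserve the lengths of common parts, and old and new arcs almost surely have no common part. Moreover,
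$$b_t\le\langle\mu_t,\hat w_f\rangle+\frac{I_f}{2\pi}D_t,\qquad D_{t+1}\le D_t+2\pi\bar\rho\,b_t,$$
$$\mu_{t+1}\le\mu_t(P+\lambda K+\lambda K')+2\pi b_t\,\nu.$$
Here $P,K,K'$ are Markov kernels that preserve $\eta$. The kernel $P$ describes two stop steps and does not depend on $f$.

(c) Let $W$ be the total weight of the complete chains, with the last distance weighted by $f$. Then $\mathrm EW=a_mI_f/4\pi$ and $\mathrm EW^2\le\langle\mu_m,w_f\rangle+D_m$. □

The last lemma shows that the relative position of two chains becomes uniform.

**Lemma 7.** (a) Outside $\mathbb O$, the measure $\nu P^t$ has density at most $C\log(t+2)$. Each of $P,\lambda K,\lambda K'$ maps $\nu+\eta$ to a measure bounded by $C(\nu+\eta)$.

(b) Let $f(\ell)=e^{-s\ell}$ with $s$ large, and $Q=(P+\lambda K+\lambda K')/(1+2\lambda)$. If $0\le\mu\le\nu+\eta$, then $\mu Q^t$ has a density $\phi_t$ outside $\mathbb O$, and
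$$\|\phi_t\|_{9/4}\le Cs^{2/9},\qquad\big\|\phi_t-|\mu|\big\|_1\le Ce^{-ct/s^2}.$$
The constants depend only on $\Delta_\pm$. □

## VII. Examples

### A. Example 1: One joint

Let $\alpha_0=\alpha_1=\pi/2$ and $\delta_0\le\min(\beta,\pi-\beta)$. Then $\delta_{\{1\}}=0$ and $\delta_\emptyset=|\gamma_0-\beta|$, with $\gamma_0$ uniform on $(0,\pi)$. Hence $\mathrm EN=1-2\delta_0/\pi$. Widening the range does not change the mean.

### B. Example 2: Three orthogonal joints

Let $m=3$ and $\delta_0=0$, and let $\beta$ and all twists equal $\pi/2$. If $J$ contains $1$ or $3$, some effective twist is $\pi/2$, so $\delta_J=0$. For $J=\{2\}$, alignment fails when $\bar\gamma_0+\bar\gamma_1<\pi/2$, which has probability $1/2$. Thus $\mathrm EN=1+\rho_2/2$. With half-turn ranges there are on average $16$ spurious equilibria and $5/4$ traps.

### C. Example 3: Nearly parallel axes

If $\sum_j\alpha_j<\beta-\delta_0$, no locked arm can be aligned within the tolerance. Then (2) gives $\mathrm EN=\prod_j(1+\rho_j)$, which is exponential in $m$ for equal widths. The bound on the twists in Proposition 3 therefore cannot be dropped.

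### D. Example 4: Full-turn joints

If every width is $2\pi$, the two stops of a joint give the same angle. With the joints locked at these angles, $\delta_J\le\delta_\emptyset$ for all $J$, so $N=0$ almost surely on the event $\delta_\emptyset\le\delta_0$. For uniform axes and $0<\delta_0\le\min(\beta,\pi-\beta)$, this event has probability $\sin\beta\sin\delta_0$ for every $m$. Proposition 4 therefore needs some restriction on the widths.

## VIII. Conclusion

The spurious equilibria of the distance-alignment controller were counted exactly on average over the placement of the joint ranges. For uniformly nondegenerate arms, the mean number of stable ones follows a cube-root law with an explicit constant. For the random arms of Assumption 4, the law holds in probability.

These results concern the kinematic model and the number of traps. They do not estimate the basins of attraction. Convergence in probability for prescribed twists and widths remains open.

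## Appendix A - Proofs of Propositions

**Proof of Propositions 1 and 2:** A face of the joint box is specified by the set $J$ of joints strictly inside their ranges, and by a choice of stop for each other joint. On each face, the saturated angles are independent and uniform modulo $2\pi$. They are also independent of the ranges of the joints in $J$.

By Lemmas 2 and 3, there are almost surely finitely many stationary postures with $0<\delta<\pi$. Each is a flat posture of the corresponding locked arm, with nonzero derivatives in all saturated joints. It is a strict local minimizer if it is stretched, and is not a local minimizer otherwise. By Lemma 1, the traps correspond exactly to the stretched stationary postures with $\delta>\delta_0$.

Fix a face, condition on its saturated angles, and take a flat posture with $0<\delta<\pi$. For $j\in J$, the mean number of representatives of $\theta_j$ modulo $2\pi$ inside the range is $\rho_j$. The posture therefore has on average $\prod_{j\in J}\rho_j$ representatives in the face. They are stationary exactly when $\partial r_O/\partial\theta_j$ is positive at each chosen lower stop and negative at each chosen upper stop.

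Now sum over the choices of stops. All choices give the same law for the saturated angles, so the sum can be taken inside one integral over those angles. For each flat posture, exactly one choice satisfies the sign conditions. Hence $J$ contributes $\prod_{j\in J}\rho_j$ times the mean number of flat postures of the kind being counted.

For traps, this mean is $\Pr(\delta_J>\delta_0)$ by Lemma 2(c), which proves (2). For $M$ with $\delta_0=0$, it is $2^{|J|+1}$ if some joint is locked, by Lemma 3. If none is locked, the tool has signed angle $\beta\pm\alpha_0\pm\dots\pm\alpha_m$ from $d$, so the number is $2^{m+1}-c_\beta$. Summing over $J$ proves Proposition 1. □

**Proof of Proposition 3:** Fix $\varepsilon\in(0,1)$ and take $i_0$ from Lemma 4. Call a gap $j_{i+1}-j_i$ *long* if it is at least $i_0$, and *short* otherwise.

*Upper bound.* By Lemma 2(c), $\delta_J>\delta_0$ implies $\sum_i\bar\gamma_i<L$. For $s>0$, independence gives
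$$\Pr(\delta_J>\delta_0)\le e^{sL}\prod_{i=0}^{k-1}\mathrm Ee^{-s\bar\gamma_i}.\tag{3}$$
By Lemma 4, a factor is at most $(1+\varepsilon)/s^2$ for a long gap and $C/s$ for a short one.

Specify $J$ by its elements that end long gaps, together with the run of short gaps that follows each of them and the index $0$. Including the factors $\rho_j$, the possible runs after one index contribute at most $\sum_{l\ge0}(Ci_0/s)^l\le1+\varepsilon$ for large $s$. Thus (2) gives
$$\mathrm EN\le(1+\varepsilon)\exp\big(sL+(1+\varepsilon)^2S/s^2\big).$$
Take $s=(2S/L)^{1/3}$, for which $sL+S/s^2=3(L^2S/4)^{1/3}$.

*Lower bound.* Let $k=\lfloor(L^2S/4)^{1/3}\rfloor$. Draw $k$ independent indices with probabilities $\rho_j/S$. The probability of a repetition or a short gap, including the two end gaps, is $O(k^2/m)=o(1)$. Hence, for large $m$, the sum of $\prod_{j\in J}\rho_j$ over sets of size $k$ with only long gaps is at least $S^k/(2\,k!)$.

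For such a set, fix $\sigma_0$ with $\angle(d,\sigma_0n_0)=\min(\beta,\pi-\beta)$. The $2^k$ choices of the other signs give disjoint events $\ell(\sigma)<\pi-\delta_0$, by Lemma 2(c). Therefore
$$\Pr(\delta_J>\delta_0)\ge\frac{(1-\varepsilon)^{k+1}}2\int_{u_i>0,\ \sum u_i<L}\prod_{i=0}^k\sin u_i\,du\ge c\,\frac{(1-\varepsilon)^kL^{2k+2}}{(2k+2)!}.$$
The last step uses $\sin u\ge ue^{-Cu}$ on $[0,L]$, which holds because $L<\pi$. Stirling's formula now gives $\log\mathrm EN\ge(3+\log(1-\varepsilon)-o(1))k$. Let $\varepsilon\to0$ in both bounds. □

**Proof of Proposition 4:** *Upper bound.* Given the twists and the widths, the dihedral angles at mid-range are independent and uniform. Hence Assumption 3 holds conditionally and (2) applies. After averaging over the twists, the effective twists are independent with density $\frac12\sin u$. By (3),
$$\mathrm EN\le e^{sL}(1+\bar\rho/s^2)^m.$$
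Take $s=(2\bar\rho m/L)^{1/3}$ and apply Markov's inequality.

*Lower bound.* Fix $\varepsilon\in(0,L/4)$ and an integer $t_0\ge2$. Set
$$L'=L-3\varepsilon,\qquad s=(2\bar\rho m/L')^{1/3},\qquad f_0=\mathbf 1_{(0,\varepsilon)},\qquad f(\ell)=e^{-s\ell}.$$
Keep the chains with exactly one free step among the first $t_0$ joints. Weight that step and the final distance by $f_0$, and all other free steps by $f$. Let $W$ be the total weight of the complete chains.

Below, $C$ is independent of $t_0$ and $m$. The symbols $O$ and $o$ refer to $m\to\infty$ with $t_0$ fixed.

*Step 1: the first $t_0$ joints.* The chains with only stop steps have mass $2\pi$ and overlap $D_t=2\pi$, and their pair measure is at most $2\pi\nu P^t$. Let $U_t$ count their meetings with $\pm\omega_t$ at distance less than $\varepsilon$. Lemmas 6 and 7(a) give $\mathrm EU_t^2\le C\log(t+1)$.

The retained family has mass $\sum_{t\le t_0}\Delta_tU_t$. Each term has the constant conditional mean $2\pi\bar\rho I_{f_0}$, so the terms are uncorrelated. Arcs created at different joints have no common part, so $D_{t_0}\le2\pi\sum_{t\le t_0}\mathrm EU_t^2$ for this family. With a tilde denoting division by $a_t^2$,
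$$|\tilde\mu_{t_0}|\le1+C\frac{\log t_0}{t_0},\qquad\tilde D_{t_0}\le C\frac{\log t_0}{t_0}.\tag{4}$$
Induction with Lemmas 6 and 7(a), applied to the family of all chains, shows that every $b_t$ is finite. It also shows that $\tilde\mu_{t_0}\le O(1)(\nu+\eta)$.

*Step 2: mixing estimates.* From now on $\lambda=\bar\rho I_f\sim\bar\rho/s^2$. Lemma 6(a) gives $\|\hat w_f\|_1\le Cs^{-4}$ and $\|\hat w_f\|_{9/5}\le Cs^{-28/9}$. Let $\mu\le\nu+\eta$. By Hölder's inequality and Lemma 7(b), for all $t$,
$$\langle\mu Q^t,\hat w_f\rangle\le Cs^{-26/9},\qquad\langle\mu Q^t,w_{f_0}\rangle\le Cs^{2/9}.\tag{5}$$
For $t\ge s^{5/2}$, interpolation between the two bounds of Lemma 7(b) gives $\|\phi_t-|\mu|\|_{17/8}\le Ce^{-c\sqrt s}$. Both test functions are bounded in $L^{17/9}$, so
$$\langle\mu Q^t,w\rangle=|\mu|\langle\eta,w\rangle+O(e^{-c\sqrt s}),\qquad w\in\{\hat w_f,w_{f_0}\}.\tag{6}$$
Since $m\le Cs^3$, it follows that
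$$\sum_{t\le m}\langle\mu Q^t,\hat w_f\rangle\le C\big(s^{5/2-26/9}+s^{-1}\big)\le Cs^{-7/18}.\tag{7}$$

*Step 3: simultaneous meetings.* For $t_0\le t<m$, put $v_t=\langle\tilde\mu_t,\hat w_f\rangle$, and let $V=\sum_tv_t$. Lemma 6(b) gives
$$\tilde b_t\le v_t+C\lambda\tilde D_t,\qquad\tilde D_{t+1}\le\frac{\tilde D_t}{1+\lambda}+2\pi v_t.$$
Summing the geometric series shows that, for $t_0\le t_1\le m$,
$$\tilde D_m+\sum_{t_1\le t<m}\tilde b_t\le CV+C\tilde D_{t_0}(1+\lambda)^{t_0-t_1}.\tag{8}$$
Because $1+2\lambda\le(1+\lambda)^2$, iterating the inequality for $\mu_t$ gives
$$\tilde\mu_t\le\tilde\mu_{t_0}Q^{t-t_0}+2\pi\sum_{t_0\le i<t}\tilde b_i\,\nu Q^{t-1-i}.\tag{9}$$
Integrate $\hat w_f$ against (9) and sum over $t$. By (7) and (8), $V\le O(s^{-7/18})(1+V)$. Since $V$ is finite, $V=O(s^{-7/18})$.

*Step 4: the variance.* Integrate $w_{f_0}$ against (9) at $t=m$. The first term, and the terms with $m-1-i\ge s^{5/2}$, are evaluated by (6) and (8). The remaining terms total $O(s^{2/9}s^{-7/18})=o(1)$, by (5) and (8). Hence
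$$\langle\tilde\mu_m,w_{f_0}\rangle\le\big(|\tilde\mu_{t_0}|+C\tilde D_{t_0}\big)\langle\eta,w_{f_0}\rangle+o(1).$$
Also $\tilde D_m=o(1)$ by (8). Lemma 6(a),(c) and (4) now give
$$\frac{\operatorname{Var}W}{(\mathrm EW)^2}\le C\frac{\log t_0}{t_0}+o(1).\tag{10}$$

*Step 5: removal of the weights.* Let $\ell_*$ be the sum of the distances of a chain at joints $t_0+1,\dots,m$. Consider its law under the expected weight, normalized by $\mathrm EW$. By the meeting intensity (12) in Appendix B, it is a sum of $m-t_0$ independent variables. Each is zero with probability $1/(1+\lambda)$, and otherwise has density $f(\ell)\sin\ell/I_f$.

The mean of $\ell_*$ is $(1+o(1))\,2\bar\rho m/s^3=L'+o(1)$, and its variance is $O(m/s^4)=o(1)$. Chains with $|\ell_*-L'|\ge\varepsilon$ therefore have expected weight $o(\mathrm EW)$.

By (10) and Markov's inequality, the other chains have total weight at least $\mathrm EW/4$, with probability at least $1-C(\log t_0)/t_0-o(1)$. Each has length less than $L$ and weight at most $e^{-s(L'-\varepsilon)}$. Moreover, $\log\mathrm EW=(1+o(1))m\lambda=(1+o(1))sL'/2$. On this event, Lemma 5 gives
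$$\log N\ge\big(\tfrac32L'-\varepsilon-o(1)\big)(2\bar\rho m/L')^{1/3}.$$
Let $m\to\infty$, then $t_0\to\infty$, and finally $\varepsilon\to0$. □

## Appendix B - Proofs of Lemmas

**Proof of Lemma 1:** The first claim is the computation of [1, Proposition 9]. Write the KKT conditions of (1) at $u=0$, with $\kappa_F>0$. The $z$ component makes the barrier multiplier equal to $2\kappa_F$, so $B=0$. The $x,y$ components then give $X=Y=0$. The remaining conditions say that the posture is stationary. Finally, $Z=Z_d^*+\kappa_A(\kappa_A^O(r_O))$, which exceeds $Z_d$ exactly when $\delta>\delta_0$. These steps are reversible.

The objective of (1) is strictly convex. At each point of $\mathbb P$, a strictly feasible input is obtained by taking $\dot z>0$ small and the other components much smaller and interior to their bounds. Thus $u_H$ is continuous near $\mathbb P$, and the barrier inequalities make $\mathbb P$ positively invariant. Comparing $u_H$ with the feasible input $0$ gives
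$$2\kappa_F\dot Z\le-\dot Z^2-\sum_{i\ne3}\epsilon_iu_{H,i}^2.$$
So $|Z-Z_d|$ never increases, and $\dot Z<0$ wherever $Z>Z_d$ and $u_H\ne0$.

If the posture is a strict local minimizer, the equilibrium is a strict local minimizer of $Z$ on $\mathbb P$. If it is also isolated, $Z$ is a strict Lyapunov function near it. If the posture is not a local minimizer, there are safe points arbitrarily close to the equilibrium with smaller $|Z-Z_d|$. Solutions from those points cannot converge to it. □

**Proof of Lemma 2:** Write $\theta_0=\psi$. Since $\partial n_{m+1}/\partial\theta_j=n_j\times n_{m+1}$,
$$\partial r_O/\partial\theta_j=-n_j^\top(n_{m+1}\times d).\tag{11}$$
For $0<\delta<\pi$, criticality means that the unlocked axes lie in the plane of $d$ and $n_{m+1}$. This plane contains $n_0$, so it is $\Pi$. Given $n_{j_i}\in\Pi$, exactly two values of $\theta_{j_i}$ place $n_{j_{i+1}}$ in $\Pi$. This gives $2^{k+1}$ flat postures.

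Measure angles in $\Pi$ from $d$, with $n_{m+1}$ at $-\delta$. Reverse joint coordinates as needed so that the unlocked axes have angles $\tau_0,\dots,\tau_k\in[0,\pi)$. For $i\le l$, the Hessian is
$$H_{il}=-(d\times n_{j_i})^\top(n_{j_l}\times n_{m+1})=\sin\tau_i\,\sin(\tau_l+\delta).$$
Its leading minors are
$$\sin\tau_0\,\sin(\tau_l+\delta)\prod_{i<l}\big(\sin\delta\,\sin(\tau_{i+1}-\tau_i)\big),\qquad l=0,\dots,k.$$
To see this, divide row and column $i$ by $\sin(\tau_i+\delta)$. The entries then depend only on the smaller index, and consecutive rows can be subtracted. The formula extends to vanishing divisors by continuity.

The full determinant is nonzero because $\beta$ and all $\gamma_i$ lie in $(0,\pi)$. This proves (a). Positive definiteness forces each diagonal entry to be positive, so $0<\tau_i<\pi-\delta$. The minors then show that it is equivalent to $0<\tau_0<\dots<\tau_k<\pi-\delta$. Since $-n_{m+1}$ is at $\pi-\delta$, this proves (b).

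If two sign vectors differ at $i$, their paths from $d$ to $-n_{m+1}$ pass through the antipodal points $\pm n_{j_i}$. Their lengths then add up to at least $2\pi$, so at most one is shorter than $\pi$.

If $\ell(\sigma)<\pi$, laying the path along $\Pi$ gives exactly one stretched posture, with $\delta=\pi-\ell(\sigma)$. The triangle inequality gives $\pi-\delta\le\ell(\sigma)$ at every posture, so this posture is a global minimizer. Conversely, if $\delta_J>0$, a global minimizer has $0<\delta<\pi$ and is stretched by (a) and (b). This proves (c). □

**Proof of Lemma 3:** Take the locked angles independent and uniform. If joint $j$ is locked, then $n_{j+1}$, given the preceding angles, is uniform on a circle of angular radius $\alpha_j$ about $n_j$. Hence almost surely no two of the axes $n_{j_i},n_{j_i+1},\dots,n_{j_{i+1}}$ are parallel.

For $j_i<j<j_{i+1}$, it follows that $\cos\gamma_i$ is a nonconstant sinusoid in $\theta_j$, for almost all values of the other angles. Its derivative $\det(n_{j_i},n_j,n_{j_{i+1}})$ is therefore almost surely nonzero. At a flat posture this means that $n_j\notin\Pi$, so (11) is nonzero.

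The same observation shows that the law of this $\gamma_i$ has no atoms. By independence, almost surely $\beta\pm\gamma_0\pm\dots\pm\gamma_k\notin\pi\mathbb Z$. □

**Proof of Lemma 4:** A gap of one link has $\bar\gamma_i\ge\alpha_*$. In a longer gap, the last axis is conditionally uniform on a circle of Euclidean radius at least $\sin\alpha_*$. A cap of radius $u$ contains a fraction at most $Cu$ of that circle. This proves the first claim.

Let $P_l$ be the Legendre polynomials. Their addition theorem gives $\mathrm EP_l(\cos\gamma_i)=\prod_jP_l(\cos\alpha_j)$, with the product over the links of the gap. For $l\ge1$, let $c_l<1$ be the maximum of $|P_l(\cos\alpha)|$ on $[\alpha_*,\pi-\alpha_*]$.

Bernstein's inequality $|P_l(\cos\alpha)|\le(2/(\pi l\sin\alpha))^{1/2}$ [12, Theorem 7.3.3] gives $c_l\le Cl^{-1/2}$. For $i_0\ge5$, the Legendre series of the law of $\cos\gamma_i$ thus converges uniformly. Its ratio to the uniform density differs from $1$ by at most $\sum_{l\ge1}(2l+1)c_l^{i_0}$. This tends to zero as $i_0\to\infty$, by dominated convergence. □

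**Proof of Lemma 5:** Measure joint angles from mid-range, and let $T_j=R_{n_0}(\psi)R_{\omega_1}(\theta_1)\cdots R_{\omega_j}(\theta_j)$. Then $n_j=T_{j-1}\omega_j$.

Given a chain, set $\psi=-\sigma_0\vartheta$ at its start. Set $\theta_j=\operatorname{sgn}(\omega_j^\top g_{j-1}e_z)\Delta_j/2$ at a stop step, and $\theta_j=\mp\vartheta$ at a free step that meets $\pm\omega_j$. By induction, $T_jg_j=GR_z(\ell_{\le j})$, where $\ell_{\le j}$ is the length accumulated so far.

For a complete chain of length less than $L$, this posture is therefore stretched, with $J$ the set of free steps, and it has $\delta>\delta_0$. By (11),
$$\partial r_O/\partial\theta_j=-\sin\delta\;n_j^\top Ge_z=-\sin\delta\;\omega_j^\top g_{j-1}e_z.$$
This is negative at the upper stops and positive at the lower stops. The posture is thus stationary, and it gives a trap as in the proof of Proposition 2. The posture determines the chain, so distinct chains give distinct traps. □

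**Proof of Lemma 6:** (a) In the Euler angles of Definition 4, $d\eta=|\sin\chi|\,d\ell\,d\chi\,d\ell'/8\pi^2$, with $\chi\in(-\pi,\pi)$. Both integral statements follow, since $|\sin\chi|^{1-p}$ is integrable for $p<2$.

If $w_f(g^{-1}g')>0$, the two rays lie on distinct great circles that cross at distances in $(0,1)$. Their apexes then cannot agree up to sign, so $g^{-1}g'\notin\mathbb O$.

(b) On an arc, $(\vartheta,\ell)$ are polar coordinates about the apex. By the area formula, its meetings with $\pm\omega$, for a uniform $\omega$, have intensity
$$\frac1{2\pi}\sin\ell\,d\ell\,d\vartheta,\tag{12}$$
and each sign contributes one half. This gives the first moments.

For two arcs whose apexes do not agree up to sign, use the two polar angles as coordinates for the meeting point. Their gradients have norms $1/\sin\ell$ and $1/\sin\ell'$ and form the angle $\chi$. The area element is therefore $\sin\ell\sin\ell'\,d\vartheta\,d\vartheta'/|\sin\chi|$, outside the great circle through both apexes, which has zero area. Summing over the four sign choices, such pairs contribute $\langle\mu_t,\hat w_f\rangle$ to $\mathrm EU^2$.

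If the apexes agree up to sign, simultaneous meetings occur only on a common ray, at the same distance. By (12) and $f^2\le f$, these pairs contribute at most $D_tI_f/2\pi$. This proves the bound on $b_t$.

Write $\Psi,\omega,\Delta$ for the data of joint $t+1$. The map $\Psi$ preserves $\omega^\top ge_z$ and is a left translation on each of the two sets where this quantity has a fixed sign. It is therefore a bijection that preserves $\eta$ and arc length. It also commutes with right multiplication by $R_z(\pi)$, so it preserves the lengths of common parts.

An old and a new arc can have a common part only if an old apex equals $\pm\omega$, which has probability zero. Two new arcs share a length of at most $\Delta$, and $\Delta$ is independent of $U$. This proves the bound on $D_{t+1}$.

It remains to follow $h=g^{-1}g'$ through the possible pairs of steps.

- *Two stop steps.* By rotation invariance, $h$ moves to $\Psi(I)^{-1}\Psi(h)$. The resulting kernel $P$ is an average of maps that preserve $\eta$.
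- *A free step for $g$ and a stop step for $g'$.* By (12), $h$ moves to
$$R_x(-\vartheta)R_z(-\ell)\Psi(h)=R_x(-\vartheta\pm\Delta/2)R_z(-\ell)h,\tag{13}$$
where $\Psi$ has axis $R_z(\ell)e_x$ and the sign depends only on $\ell$ and $h$. The weight is $f(\ell)\sin\ell\,d\ell\,d\vartheta/2\pi$ on $|\vartheta|<\Delta/2$, averaged over $\Delta$. Its total is $\lambda$, and each map (13) preserves $\eta$. This defines $\lambda K$.
- *The reverse case.* This gives $\lambda K'$, the conjugate of $\lambda K$ by $h\mapsto h^{-1}$.
- *Two free steps.* Both new apexes are $\pm\omega$. Each pair of new arcs contributes at most $2\pi\nu$ times the product of their weights, for a total of at most $2\pi b_t\nu$.

(c) Apply the same area formulas to the single vector $-\omega_{m+1}$. □

**Proof of Lemma 7:** Let $r(h)=\angle(e_z,he_z)$. Under $P$, the two stop signs agree with probability $1-r/\pi$, and then $h$ does not move. Otherwise $h$ jumps to $R_u(\Delta)h$, with $u$ uniform among the *admissible* axes
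$$u^\top e_z>0>u^\top he_z.$$
In axis-angle coordinates, $\eta$ has density proportional to $\sin^2(\Delta/2)$. Since $[\Delta_-,\Delta_+]\subset(0,2\pi)$, the jump part of $P$ has density at most $C$. This density is at least $c$ on the open set $\mathbb E$ of pairs $(h,R_u(\Delta)h)$ with $u$ admissible and $\Delta_-<\Delta<\Delta_+$.

*Part (a).* Parametrize $\mathbb O$ by $R_x(\vartheta_0)$ and $R_x(\vartheta_0)R_z(\pi)$, with $|\vartheta_0|\le\pi$. Then $r=|\vartheta_0|$. The part of $\nu$ that has not jumped after $i$ steps of $P$ has mass at most $C/(i+1)$, so its next jump has density at most $C/(i+1)$. A Markov kernel that preserves $\eta$ does not increase any $L^p$ norm of a density. Summing over $i<t$ gives the logarithmic bound.

For $h\in\mathbb O$, (13) is an $x$-$z$-$x$ Euler parametrization, up to the fixed factor $R_z(\pi)$, and its Haar Jacobian is proportional to $\sin\ell$. Thus $\lambda K$ maps a measure $F(\vartheta_0)\,d\vartheta_0$ on either circle to one with density at most
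$$CF(\vartheta_0)f(\ell).\tag{14}$$
Inversion preserves $\nu$, $\eta$ and $r$, so the corresponding bounds hold for $\lambda K'$. This completes (a).

*The $L^{9/4}$ bound.* Put $p=9/4$. It suffices to treat $\mu=\nu$. After $i$ steps of $Q$, the part remaining on $\mathbb O$ is $(1+2\lambda)^{-i}(1-r/\pi)^i\nu$. By the jump bound and (14), the part leaving at the next step has $L^p$ norm at most
$$C(1+2\lambda)^{-i}\Big[(i+1)^{-1}+s^{-2/p}(i+1)^{-1/p}\Big].$$
Later steps do not increase this norm. Since $\lambda\sim\bar\rho/s^2$, the sum over $i$ is at most $C(\log s+s^{2-4/p})\le Cs^{2/9}$.

*A minorization for $P$.* Let $r_0=\min(1,\Delta_-/4)$ and $\mathbb G=\{r\ge r_0\}$. This set is compact, and $\eta(\mathbb G)=(1+\cos r_0)/2>3/4$. It will be shown that, for some integer $l_0$,
$$P^{l_0}(h,\cdot)\ge c\,\eta|_{\mathbb G}\qquad\text{for all }h\in\mathbb G.\tag{15}$$
An admissible axis remains admissible after any rotation about itself. Choose $l_1$ with $l_1(\Delta_+-\Delta_-)>2\pi$. Then any rotation about an admissible axis, including the identity, is realized by exactly $l$ transitions in $\mathbb E$, for every $l\ge l_1$.

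Reachability by such rotations is an equivalence relation on $\{r>0\}$. Its classes are open, because small rotations about three linearly independent admissible axes fill a neighborhood. The set $\{r>0\}$ is the complement of a circle in $SO(3)$, so it is connected and forms a single class.

The pairs joined by exactly $l$ transitions form an open set, and a path can be lengthened by any number of steps that is at least $l_1$. By compactness, one length $l_0$ serves for all pairs in $\mathbb G\times\mathbb G$. The $l_0$-fold iterated integral of the kernel $\mathbf 1_{\mathbb E}$ is positive there, and is lower semicontinuous by Fatou's lemma. This proves (15).

*The $L^1$ bound.* In (13), as $\vartheta$ varies, $r$ is the distance from a fixed point to a point that moves at unit speed on a great circle. Hence $r<r_0$ on a set of length at most $2r_0\le\Delta/2$. It follows that $K(h,\mathbb G)\ge1/2$, and $Q(h,\mathbb G)\ge\lambda/4$ for every $h$.

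The chain with kernel $Q$ therefore visits $\mathbb G$ within $\lceil s^2\rceil$ steps with probability at least $c$. Also $Q\ge P/2$. By (15) and the strong Markov property,
$$Q^{\lceil s^2\rceil+l_0}(h,\cdot)\ge c\,\eta_h,$$
where $\eta_h$ is a convex combination of the measures $(\eta|_{\mathbb G})Q^i$. Each $\eta_h$ is bounded by $\eta$ and has mass above $3/4$, so any two of them have a common part of mass at least $1/2$.

This power of $Q$ thus contracts the total variation distance between measures of equal mass by a factor $1-c/2$, which is Doeblin's argument. Iterating it, with $\eta Q=\eta$, proves the $L^1$ bound. □
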